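\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\LLR}{\Lambda}
\newcommand{\LLRhat}{\widehat{\Lambda}}
\newcommand{\Rstar}{R^{\star}}
\newcommand{\gs}{\gamma^{\star}}
\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\ind}{\operatorname{ind}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Fractional radial links are Bayes-optimal in the joint limit:\\
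sharp sieve growth and near-parametric rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider logistic regression on $m$ fractional powers of the estimated
Mahalanobis radii of two elliptical classes. Zabolotnii (2026) proved that this
classifier approaches the Bayes risk if first $n\to\infty$ and then $m\to\infty$,
under closure, moment and Hessian conditions. He conjectured that $m_n=o(n^{1/2})$
with Tikhonov regularization suffices for a joint limit. We prove the joint limit
whenever $m_n\to\infty$ and $m_n=o(n)$, with any vanishing ridge or with none, and
show that neither growth condition can be weakened. The closure and Hessian
conditions are removed. The generators may differ, vanish or be discontinuous. We
require only a moment of some positive order and a density in $L^{q}$ for some
$q>1$. For Gaussian scale mixtures with bounded densities in dimension $d\ge2$,
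including all Student-$t$ laws, the unpenalized fit estimates the true posterior
with squared error $O_p(\log^4n/n)$, using any distinct powers from a bounded
interval. For almost every class prior its excess risk is $n^{-1}$ up to a power
of $\log n$, with no margin assumption. A ridge can destroy the posterior rate:
for concentric Student-$t$ classes, any penalty of size at least $n^{-A}$ leaves
a squared error of at least $\exp(-C\sqrt{\log n})$.
\end{abstract}

\noindent\textbf{Highlights:}
\begin{itemize}
\item The fractional-power classifier is Bayes-optimal for $m_n\to\infty$, $m_n=o(n)$
\item This range is sharp, and no closure or eigenvalue condition is needed
\item Rates are near-parametric for Gaussian scale mixtures, even without a mean
\item A polynomially small ridge can rule out polynomial rates for the posterior
\end{itemize}

\section{Introduction}
\label{sec:intro}

Let two classes in $\reals^d$ be elliptical, with priors $\pi_c$, generators $g_c$
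and squared Mahalanobis radii $T_c(\bx)=(\bx-\bmu_c)^{\T}\Sigma_c^{-1}(\bx-\bmu_c)$.
As \citet{ghosh2025} observed, their log-odds are additive in the radii:
\begin{equation}
\label{eq:bridge}
\LLR(\bx)=\log g_1(T_1(\bx))-\log g_0(T_0(\bx))
+\tfrac12\log\frac{|\Sigma_0|}{|\Sigma_1|}+\log\frac{\pi_1}{\pi_0}.
\end{equation}
\citet{zab2026} replaces each radial link $\log g_c$ by a combination of $m$
fractional powers and fits the coefficients by logistic regression. His Theorem~6
says that the resulting score $\LLRhat$ satisfies
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\Prob\{R(\LLRhat)-\Rstar>\varepsilon\}=0
\qquad\text{for every }\varepsilon>0,
\]
where $R$ is the misclassification risk and $\Rstar$ the Bayes risk. It assumes
that the links lie in the $L^2$-closure of the powers, that all features are
square-integrable, and that every population Hessian is nonsingular. These
conditions exclude, for example, a Gaussian class against a Cauchy class.

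An iterated limit does not say how many powers to use with $n$ observations, and
it gives no rate of convergence to the Bayes rule. Section~6 of that paper leaves
the joint limit open, names the near-collinearity of the powers as the obstacle,
and conjectures that $m_n=o(n^{1/2})$ suffices after Tikhonov regularization. We
settle the question for the same estimator. Our proofs work with fitted
probabilities, which do not depend on the basis, and they approximate the links
only over the range of the sample.

\paragraph{Contributions.}
\begin{enumerate}
\item[\textbf{(C1)}] \emph{Joint limit.} The classifier is Bayes-optimal whenever
$m_n\to\infty$ and $m_n=o(n)$, without closure, smoothness or Hessian conditions
(Theorem~\ref{thm:bayes}). If $m_n/\log n\to\infty$, the unpenalized fit may use
arbitrary distinct powers from a bounded interval, even when every feature has
infinite mean.

\item[\textbf{(C2)}] \emph{Sharpness.} The theorem becomes false for any other
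sequence $m_n$ (Proposition~\ref{prop:sharp}).

\item[\textbf{(C3)}] \emph{Rates.} For Gaussian scale mixtures with unknown mixing
laws, order $\log^3n$ powers give squared posterior error $O_p(\log^4n/n)$
(Theorem~\ref{thm:rate}). For almost every prior the excess risk is $n^{-1}$ up to
a power of $\log n$ (Theorem~\ref{thm:fast}).

\item[\textbf{(C4)}] \emph{Regularization.} A ridge of size at least $n^{-A}$
makes the posterior error decay more slowly than every power of $n$ in a
Student-$t$ model covered by (C3) (Theorem~\ref{thm:ridge}).
\end{enumerate}

\section{Background and related work}
\label{sec:background}

\subsection{Classification with an unknown generator}
Consistent rules for elliptical classes can be built from a depth and a univariate
kernel density estimate \citep{dutta2012}. \citet{liebscher2005} and
\citet{battey2014} estimate elliptical densities at nonparametric rates.
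\citet{feng2026} prove consistency of the excess clustering error in high
dimension, with a common generator and a common sparse precision matrix.
Near-parametric density estimation is known for normal mixtures whose scales stay
in a compact interval \citep{ghosal2001}. All of these methods estimate densities.
Our results concern the convex discriminative fit of \citet{zab2026}, for which we
know of no guarantee beyond that paper.

\subsection{Logistic regression without constraints}
\citet{telgarsky2012} proves consistency of unregularized linear classification,
including over growing families of features. \citet{chardon2026} show that the
log-likelihood ratio of a well-specified $k$-dimensional logistic model has
worst-case order $k\log(en/k)$ for $k\ge3$, with no condition on the design.
Lemma~\ref{lem:uniform} is an out-of-sample bound of the same order that allows
misspecification. Its proof combines standard tools: a Hellinger-affinity bound as
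in \citet{zhang2006}, and symmetrization \citep{devroye1996}. The construction in
Proposition~\ref{prop:sharp}(i), which isolates rare labels by zeros, is akin to
the Vandermonde examples of \citet{chardon2026}. Rounding a preliminary estimator,
one of our three options for the first stage, is Le Cam's device
\citep[\S5.7]{vdv1998}.

\subsection{Approximation by powers}
Spans of real powers are the subject of M\"untz theory \citep{borwein1995}, from
which we take the duality argument in Lemma~\ref{lem:dense}.
\citet{trefethen2022} shows that M\"untz expansions can need enormous
coefficients, and Theorem~\ref{thm:ridge} is a statistical instance of that
phenomenon. Lemma~\ref{lem:remez} uses the complex Rolle inequality of
\citet{voorhoeve1976} and \citet{khovanskii1996}, together with the Wronskian
method of \citet{vp1975} and \citet{koiran2015}. The passage from pointwise
posterior bounds to fast classification rates follows the idea of
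\citet{audibert2007}.

\section{The elliptical radial-link framework}
\label{sec:framework}

\subsection{Setup}
The dimension $d$ is fixed. The pairs $z_i=(\bx_i,y_i)$ are i.i.d., with
$\Prob(y=c)=\pi_c>0$ and class densities $p_c=|\Sigma_c|^{-1/2}g_c(T_c)$,
$c\in\{0,1\}$. The generators $g_c\ge0$ are measurable. Put
$p=\pi_0p_0+\pi_1p_1$ and $\eta=\pi_1p_1/p=\sigma(\LLR)$, where
$\sigma(u)=1/(1+e^{-u})$ and $\LLR$ may be infinite. The logistic loss is
$\ell(y,u)=-y\log\sigma(u)-(1-y)\log\sigma(-u)$. It is nonnegative, convex and
$1$-Lipschitz in $u$. Its population and sample means at a score $f$ are $L(f)$
and $L_n(f)$, and $L(\LLR)\le\log2$.

Let $R(f)$ be the risk of the rule $\indic\{f>0\}$, and let
$\Err(f)=\int(\sigma(f)-\eta)^2p$ be the squared posterior error. By
\citet[Thm.~2.2]{devroye1996},
\begin{equation}
\label{eq:excess}
R(f)-\Rstar=\E\bigl[|2\eta-1|\,;\ \indic\{f>0\}\ne\indic\{\LLR>0\}\bigr]
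\le2\,\Err(f)^{1/2}.
\end{equation}
We write ``w.h.p.''\ for ``with probability tending to one''. Constants, including
those in $\lesssim$, may depend on the model and on an upper bound $\bar\alpha$
for the powers. They never depend on $n$, $m$ or the spacing of the powers.

\subsection{The estimator}
Let $\gamma$ denote a pair of locations and positive definite scatter matrices,
with radii $T_c^{\gamma}$, and let $\gs$ be the true value. For distinct powers
$\alpha_1,\dots,\alpha_m>0$, the sieve $\Sv_m(\gamma)$ consists of the scores
\[
f_{\bbeta,\gamma}=\beta_0+\sum_{c=0}^1\sum_{j=1}^m\beta_{cj}(T_c^{\gamma})^{\alpha_j},
\qquad\bbeta\in\reals^{2m+1}.
\]
Given $m=m_n$, a first-stage estimate $\gh$ and a ridge $\lambda_n\ge0$, set
$\LLRhat=f_{\widehat{\bbeta},\gh}$ for any measurable $\widehat{\bbeta}$ with
\begin{equation}
\label{eq:est}
L_n(f_{\widehat{\bbeta},\gh})+\lambda_n\|\widehat{\bbeta}\|^2
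\le\inf_{\bbeta}\bigl\{L_n(f_{\bbeta,\gh})+\lambda_n\|\bbeta\|^2\bigr\}+1/n .
\end{equation}
The tolerance covers separated samples, for which the unpenalized infimum is not
attained. Every exact minimizer satisfies \eqref{eq:est}.

\begin{assumption}
\label{ass:main}
(T) $\E\|\bx\|^a+\int p^{1+a}<\infty$ for some $a\in(0,1]$.

(F) $\gh\to\gs$ in probability, for some normalization of the scales of
$\Sigma_c$, and one of the following holds:
(i) $\E\|\bx\|^2<\infty$ and $\gh$ consists of the per-class sample means and
covariances;
(ii) the coordinates of $\gh$ are integer multiples of $1/n$;
(iii) $\gh$ is independent of the sample.
\end{assumption}

Option (i) is the first stage used by \citet{zab2026}. Option (ii) admits any
consistent estimator after rounding. H\"older's inequality and (T) give
\begin{equation}
\label{eq:small}
\sup_{\bmu}\Prob(\|\bx-\bmu\|\le r)\lesssim r^{a/2},
\qquad\text{and hence}\qquad
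\E\bigl[T_c^{a/8}+T_c^{-a/8}\bigr]<\infty .
\end{equation}

For $d\ge2$ a $\sqrt n$-consistent first stage exists without any moments. Within
class $c$, $\bv^{\T}\bx$ has the law of
$\bv^{\T}\bmu_c+(\bv^{\T}\Sigma_c\bv)^{1/2}Z_c$, where $Z_c$ is a positive radius
times one coordinate of an independent uniform direction. The density of $Z_c$ is
locally bounded below in the interior of its support, which is an interval. Sample
medians and quartiles are therefore $\sqrt n$-consistent. Estimate $\bmu_c$ by
coordinatewise medians and $(\Sigma_c)_{kl}$ by
$\{I(\bm e_k+\bm e_l)^2-I(\bm e_k-\bm e_l)^2\}/4$, where $I(\bv)$ is the
within-class interquartile range of $\bv^{\T}\bx$ \citep{gk1972}, and then round.
Throughout, a scatter estimate that is not positive definite is replaced by the
identity.

\section{Bayes-optimality in the joint limit}
\label{sec:theory}

\subsection{Estimation error without eigenvalue conditions}

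\begin{lemma}[Uniform likelihood inequality]
\label{lem:uniform}
Let $\mathcal V$ be a fixed linear space of real measurable functions with
$\dim\mathcal V\le k$, where $1\le k\le n$. For $s>0$, with probability at least
$1-2e^{-s}$, every $f\in\mathcal V$ satisfies
\[
\Err(f)\le4\{L_n(f)-L_n(\LLR)\}+\frac{54k\log(en/k)+20s}{n}.
\]
\end{lemma}
\begin{proof}
Let $N=\lceil n/k\rceil$. Define $q_f(1\mid\bx)=(\lfloor N\sigma(f(\bx))\rfloor+1)/(N+1)$
and $q_f(0\mid\bx)=1-q_f(1\mid\bx)$. Then
\[
|q_f(1\mid\bx)-\sigma(f(\bx))|\le1/N,\qquad
-\log q_f(y\mid\bx)\le\ell(y,f(\bx))+1/N .
\]
The values of $q_f$ at $2n$ given points are determined by the membership of the
coefficient vector in at most $2nN$ half-spaces of $\reals^k$. By Sauer's lemma
they form at most $\mathcal N=(2enN/k)^k$ patterns. Put $t=s+\log\mathcal N$,
write $\eta(y\mid\bx)$ for the conditional law of the label, and set
\[
h_f(\bx)=1-\sum_y\{q_f(y\mid\bx)\eta(y\mid\bx)\}^{1/2}\in[0,1].
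\]
Given the $\bx_i$, the product $\prod_i(q_f/\eta)^{1/2}(y_i\mid\bx_i)$ has mean at
most $\exp\{-\sum_ih_f(\bx_i)\}$. Markov's inequality and a union bound over the
patterns show that, with probability at least $1-e^{-s}$,
\begin{equation}
\label{eq:in}
\sum_ih_f(\bx_i)\le\frac n2\{L_n(f)-L_n(\LLR)\}+\frac k2+t
\qquad\text{for all }f\in\mathcal V.
\end{equation}

Next take an independent copy $(\bx_i')$ of the sample. For $u,v\in[0,1]$,
\[
\tfrac12\bigl(e^{(u-2v)/3}+e^{(v-2u)/3}\bigr)
=e^{-(u+v)/6}\cosh\tfrac{u-v}2\le e^{-(u+v)/6+(u-v)^2/8}\le1 .
\]
Swap each pair $\bx_i,\bx_i'$ independently with probability $1/2$, and sum over
the patterns on the $2n$ points. This gives
$\E\sup_f\exp\{\frac13\sum_i[h_f(\bx_i')-2h_f(\bx_i)]\}\le\mathcal N$. By Jensen's
inequality in $(\bx_i')$ and Markov's inequality, with probability at least
$1-e^{-s}$,
\begin{equation}
\label{eq:out}
n\,\E h_f\le2\sum_ih_f(\bx_i)+3t\qquad\text{for all }f\in\mathcal V.
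\end{equation}
Finally $(q_f(1\mid\cdot)-\eta)^2\le2h_f$, so $\Err(f)\le4\E h_f+2k/n$. Combine
this with \eqref{eq:in}, \eqref{eq:out} and
$\log\mathcal N\le k\log(4e)+2k\log(n/k)$.
\end{proof}

Our sieve is random, because it depends on $\gh$. The next lemma transfers bounds
for fixed $\gamma$ to $\gh$ without using continuity in $\gamma$, which is not
uniform over unbounded coefficients. The sets to which we apply it are projections
of Borel sets, hence universally measurable.

\begin{lemma}[Decoupling the first stage]
\label{lem:decouple}
Assume \textup{(F)} and put $\kappa=2d(d+3)+4$.

\textup{(a)} For each $\varepsilon>0$ there is an integer $j\ge0$ such that, for
all large $n$ and all measurable sets $\mathcal B$,
\[
\Prob\{(\gh,z_{j+1},\dots,z_n)\in\mathcal B\}\le\varepsilon+
n^{\kappa}\sup_{\gamma}\Prob\{(\gamma,z_{j+1},\dots,z_n)\in\mathcal B\}.
\]

\textup{(b)} If \textup{(T)} also holds, there is a constant $B$ such that w.h.p.\
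$|\log T_c^{\gh}(\bx_i)|\le B\log n$ for all $i\le n$ and both $c$.
\end{lemma}
\begin{proof}
(a) Let $q=d(d+3)$ be the dimension of $\gamma$. Case (iii) follows by
conditioning on $\gh$. In case (ii), $\gh$ lies w.h.p.\ in a fixed set of at most
$(2n+1)^q$ points, and a union bound applies.

In case (i), $\gh=G_n(\bm s)$ is a function of $\bm s=\sum_{i\le n}\Phi(z_i)$, where
\[
\Phi(z)=\bigl(y,\ (\indic\{y=c\}(\bx,\bx\bx^{\T}))_{c=0,1}\bigr)\in\mathbb Z\times\reals^q .
\]
For $r\ge d+1$, the map $(\bx_1,\dots,\bx_r)\mapsto\sum_i(\bx_i,\bx_i\bx_i^{\T})$
has surjective differential wherever the points span $\reals^d$ affinely. Indeed,
a quadratic polynomial whose gradient vanishes at such points is constant. The map
thus sends absolutely continuous laws to absolutely continuous laws.

Let $D$ be the event that each class occurs at least $d+1$ times among the first
$j$ observations, and choose $j$ with $\Prob(D^c)\le\varepsilon/2$. Restricted to
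$D$, the law of $\bm s'=\sum_{i\le j}\Phi(z_i)$ has a density $\zeta$ with respect
to the product of counting and Lebesgue measure. For large $n$,
\[
\Prob\{D,\ \zeta(\bm s')>n\}+\Prob\{\|\bm s\|_\infty>n^2\}\le\varepsilon/2 .
\]
Given $z_{j+1},\dots,z_n$, the vector $\bm s$ is a translate of $\bm s'$. The
remaining probability is therefore at most
\[
n\int_{\|\bm t\|_\infty\le n^2}
\Prob\{(G_n(\bm t),z_{j+1},\dots,z_n)\in\mathcal B\}\,\mathrm d\bm t,
\]
and $n(2n^2+1)^{q+1}\le n^\kappa$ for large $n$.

(b) Markov's inequality gives $\max_i\|\bx_i\|\le n^{2/a}$ w.h.p., which bounds the
radii from above. By \eqref{eq:small}, some observation falls within $n^{-B'}$ of
a fixed point with probability $O(n^{1-aB'/2})$. This is $o(n^{-\kappa})$ for
large $B'$, so (a) bounds the radii with $i>j$ from below. For $i\le j$ we have
$T_c^{\gh}(\bx_i)\to T_c(\bx_i)>0$ in probability. Since $B'$ does not depend on
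$\varepsilon$, we may let $\varepsilon\to0$.
\end{proof}

\begin{theorem}[Oracle inequality]
\label{thm:oracle}
Assume \textup{(F)} and $1\le m\le n$. There is $C=C(d)$ such that w.h.p.
\[
\Err(\LLRhat)\le8\mathcal A_n+C\,\frac{m\log(en/m)}{n},\qquad
\mathcal A_n=\inf_{\bbeta}\bigl[L_n(f_{\bbeta,\gh})-L_n(\LLR)+\lambda_n\|\bbeta\|^2\bigr]_+ .
\]
\end{theorem}
\begin{proof}
Since $\Err\le1$, we may assume $m\le n/6$. Fix $\varepsilon$ and take $j$ from
Lemma~\ref{lem:decouple}. Apply Lemma~\ref{lem:uniform} to the last $n-j\ge n/2$
observations, with $\mathcal V=\Sv_m(\gamma)$, $k=2m+1$ and $s=(\kappa+1)\log n$.
By Lemma~\ref{lem:decouple}(a), its conclusion holds at $\gamma=\gh$ with
probability at least $1-\varepsilon-2/n$. As $\ell\ge0$, \eqref{eq:est} gives
\[
\sum_{i>j}\{\ell(y_i,\LLRhat(\bx_i))-\ell(y_i,\LLR(\bx_i))\}
\le n\mathcal A_n+1+\sum_{i\le j}\ell(y_i,\LLR(\bx_i)).
\]
The last sum is at most $\log n$ w.h.p., and $\log(en)\le m\log(en/m)$. The
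resulting constant does not depend on $\varepsilon$, so we may let
$\varepsilon\to0$.
\end{proof}

The term $\mathcal A_n$ evaluates the sieve only at the sample. A score used to
bound it may have infinite population risk.

\subsection{Approximation without a closure hypothesis}
We work with the logarithmic radius $u_c=\log T_c$, in which powers become
exponentials. Let $\varrho_c$ be the law of $u_c(\bx)$ under the mixture $p$.

\begin{lemma}[Population approximation]
\label{lem:dense}
\textup{(a)} If $\mathcal D_c$ is dense in $L^1(\varrho_c)$ for $c=0,1$, then
\[
\inf_{\phi_c\in\mathcal D_c}L\bigl(\phi_1(u_1)-\phi_0(u_0)\bigr)=L(\LLR).
\]

\textup{(b)} The span of $\{\cos\omega u,\sin\omega u:\omega\in\reals\}$ is dense
in $L^1(\varrho_c)$. Under \textup{(T)}, so is the span of $e^{\alpha u}$ over any
infinite set of $\alpha\in(0,a/16]$.
\end{lemma}
\begin{proof}
(a) Let $[\,\cdot\,]_M$ denote clipping to $[-M,M]$, and put
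$f_M=[\log\pi_1p_1]_M-[\log\pi_0p_0]_M$. Clipping is monotone and $1$-Lipschitz,
so $f_M$ lies between $0$ and $\LLR$. Also $f_M\to\LLR$ on $\{p>0\}$. The
conditional logistic risk is convex with minimum at $\LLR$, so its value at $f_M$
is at most its value $\log2$ at $0$. Dominated convergence gives
$L(f_M)\to L(\LLR)$. Each term of $f_M$ is a bounded function of one $u_c$.
Approximate it in $L^1(\varrho_c)$ and use that $\ell$ is $1$-Lipschitz.

(b) Let $b\in L^\infty(\varrho_c)$ annihilate the span, and set
$F(z)=\int e^{zu}b\,\mathrm d\varrho_c$. In the first case $F$ vanishes on the
imaginary axis. In the second case $F$ is holomorphic on $|\Re z|<a/8$ by
\eqref{eq:small}, and its zeros accumulate inside this strip, so again it vanishes
on the imaginary axis. Uniqueness of Fourier transforms gives $b=0$, and the
Hahn--Banach theorem gives density.
\end{proof}

\begin{lemma}[Arbitrary powers reproduce low frequencies]
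\label{lem:interp}
Let $\alpha_1,\dots,\alpha_m\in(0,\bar\alpha]$ be distinct. Let
$\phi(u)=\int_{[-\Omega,\Omega]}e^{i\omega u}\xi(\mathrm d\omega)$ be real-valued,
where the complex measure $\xi$ has total variation $\|\xi\|$. If
$m\ge21U(\Omega+\bar\alpha)$, then some real combination $h$ of the
$e^{\alpha_ju}$ satisfies $\sup_{|u|\le U}|\phi-h|\le\|\xi\|e^{-m}$.
\end{lemma}
\begin{proof}
Interpolate $z\mapsto e^{zu}$ at the nodes $\alpha_j$, with Lagrange polynomials
$l_j$, and evaluate at $z=i\omega$. The error is $\prod_j(i\omega-\alpha_j)$ times
a divided difference of order $m$. By the Hermite--Genocchi formula, the latter is
at most $1/m!$ times the largest modulus of the $m$th derivative on the convex
hull of $i\omega,\alpha_1,\dots,\alpha_m$. Since $m!\ge(m/e)^m$ and $21>e^3$,
\[
\Bigl|e^{i\omega u}-\sum_jl_j(i\omega)e^{\alpha_ju}\Bigr|
\le e^{\bar\alpha U}\frac{\{U(\Omega+\bar\alpha)\}^m}{m!}\le e^{m}e^{-2m}
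\qquad(|u|\le U,\ |\omega|\le\Omega).
\]
Integrate against $\xi$ and take real parts.
\end{proof}

\subsection{The joint limit and its sharpness}

\begin{theorem}[Asymptotic Bayes-optimality, joint limit]
\label{thm:bayes}
Let Assumption~\ref{ass:main} hold, and let $m_n\to\infty$ with $m_n/n\to0$.
Suppose that one of the following holds.

\textup{(a)} The powers are the first $m_n$ terms of a fixed sequence accumulating
at $0$, and $0\le\lambda_n\to0$.

\textup{(b)} The powers are arbitrary distinct numbers in $(0,\bar\alpha]$,
possibly changing with $n$, and $\lambda_n=0$ and $m_n/\log n\to\infty$.

\noindent Then $\Err(\LLRhat)\to0$ and $R(\LLRhat)\to\Rstar$ in probability.
\end{theorem}
\begin{proof}
We have $(m_n/n)\log(en/m_n)\to0$. By Theorem~\ref{thm:oracle} and
\eqref{eq:excess}, it remains to show $\mathcal A_n\to0$ in probability. Fix
$\varepsilon>0$. Lemma~\ref{lem:dense} provides $\phi_0,\phi_1$ such that
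\begin{equation}
\label{eq:F}
F_\gamma=\phi_1(\log T_1^\gamma)-\phi_0(\log T_0^\gamma)
\end{equation}
satisfies $L(F_{\gs})\le L(\LLR)+\varepsilon$. In case (a) take finite
combinations of the $e^{\alpha_ju}$ with $\alpha_j\le a/16$. In case (b) take
trigonometric sums. Set $\phi_c(-\infty)=0$.

Near $\gs$ we have the integrable envelope $|F_\gamma(\bx)|\lesssim1+\|\bx\|^a$.
Moreover $\gamma\mapsto F_\gamma(\bx)$ is continuous at $\gs$ for
$\bx\notin\{\bmu_0,\bmu_1\}$. Hence
$\E\sup_{\|\gamma-\gs\|\le\delta}|F_\gamma-F_{\gs}|\to0$ as $\delta\to0$. The law
of large numbers and the consistency of $\gh$ give
$L_n(F_{\gh})-L_n(\LLR)\le\varepsilon+o_p(1)$.

In case (a), $F_{\gh}$ belongs to $\Sv_{m_n}(\gh)$ for large $n$. Its coefficients
are fixed, so its penalty tends to zero. In case (b), apply
Lemma~\ref{lem:interp} with $U=B\log n$. By Lemma~\ref{lem:decouple}(b), w.h.p.\
some element of $\Sv_{m_n}(\gh)$ is within $O(e^{-m_n})$ of $F_{\gh}$ at all
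sample points. In both cases $\mathcal A_n\le\varepsilon+o_p(1)$.
\end{proof}

Case (a) is the sieve of \citet{zab2026}. There (T) serves only to produce a fixed
score with nearly optimal risk and an integrable envelope. His closure and moment
hypotheses also produce one, by his Theorem~5(b). So (a) remains true with those
hypotheses in place of (T).

\begin{proposition}[Both growth conditions are necessary]
\label{prop:sharp}
Take $\gh=\gs$, $\lambda_n=0$ and any distinct positive powers.

\textup{(i)} Suppose $m_n\ge\theta n$ along a subsequence, where $0<\theta\le1$.
Take any elliptical class densities and $\pi_1=\theta/20$. Along that subsequence,
w.h.p.\ no exact minimizer exists, and some solution of \eqref{eq:est} has excess
risk at least $\theta/10$.

\textup{(ii)} For each $M$ there is a model satisfying \textup{(T)} in which the
excess risk is bounded away from zero over all sieves with $m\le M$.
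\end{proposition}
\begin{proof}
By Descartes' rule of signs, a nonzero combination of
$1,t^{\alpha_1},\dots,t^{\alpha_k}$ has at most $k$ positive zeros, counted with
multiplicity. Any $k$ distinct positive zeros can be prescribed by solving a
linear system. They are then simple, and there are no others.

(i) W.h.p.\ at most $\theta n/10$ labels equal $1$. The values $T_0(\bx_i)$ are
almost surely distinct and cut $(0,\infty)$ into $n+1$ gaps. Take the
$\lfloor\theta n/3\rfloor$ gaps of largest class-$0$ probability. Inside them
choose compact intervals of total class-$0$ probability at least $\theta/4$. Add a
short interval around each class-$1$ value, keeping all intervals disjoint and
free of class-$0$ values. There are at most $\theta n\le m_n$ endpoints, so some
$h$ in the span is positive inside these intervals and negative outside. The score
$h(T_0)$ strictly separates the sample. Hence $\inf L_n=0$ is not attained, and a
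large multiple of $h(T_0)$ satisfies \eqref{eq:est}. Its risk is at least
$\pi_0\theta/4$, whereas $\Rstar\le\theta/20$.

(ii) Take $\bmu_c=\bm0$ and $\Sigma_c=I$, and let $\pi_cp_c$ be the standard
normal density times $\{2+(-1)^c\sin\|\bx\|^2\}/4$. The Bayes rule alternates over
the $M+2$ shells $k\pi<\|\bx\|^2<(k+1)\pi$, $0\le k\le M+1$. A sieve score changes
sign at most $M$ times as a function of $\|\bx\|^2$. Its rule is therefore wrong
almost everywhere on at least one of these shells, and \eqref{eq:excess} applies.
\end{proof}

\section{Rates for Gaussian scale mixtures}
\label{sec:rates}

\begin{assumption}
\label{ass:mix}
We have $d\ge2$ and $g_c(t)=\E[(2\pi S_c)^{-d/2}e^{-t/(2S_c)}]$ for positive random
variables $S_0,S_1$. Both class densities are bounded, and $\E\|\bx\|^a<\infty$
for some $a\in(0,1]$. Condition (F) holds with $\|\gh-\gs\|=O_p(n^{-1/2})$. The
powers are distinct numbers in $(0,\bar\alpha]$, and $\lambda_n=0$.
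\end{assumption}

This implies (T). It covers any pair of Gaussian, Student-$t_\nu$ ($\nu>0$),
elliptical stable or scale-contaminated normal classes. The estimator does not use
the mixing laws. Write $\rho(\bx)=\min_c\|\bx-\bmu_c\|$.

\subsection{Near-parametric estimation of the posterior}
After a small perturbation, each link is holomorphic in a strip of width of order
$1/\log n$, whatever the mixing law.

\begin{lemma}[Regularized links]
\label{lem:links}
Under Assumption~\ref{ass:mix}, fix $A\ge1$ and $B\ge2$. Put $U=B\log n$ and
\[
\phi_c(u)=\log\bigl\{\pi_c|\Sigma_c|^{-1/2}g_c(e^u)+n^{-A}e^{-du/2}\bigr\}.
\]
Then $|\phi_c'|\lesssim\log n$ on $\reals$ and $|\phi_c|\lesssim\log n$ on
$[-U,U]$. There is $C_0$ such that, for large $n$ and $m\ge C_0\log^3n$, some real
combination of the $e^{\alpha_ju}$ is within $1/n$ of $\phi_c$ on $[-U,U]$.
\end{lemma}
\begin{proof}
Put $\epsilon=n^{-A}$. We have $\phi_c(u)=\log\{\psi(u)+\epsilon\}-du/2$, where
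\[
\psi(u)=\E\,k(u-\log2S_c),\qquad k(u)=b\exp(du/2-e^u),
\]
for a constant $b>0$. Both $k$ and $\psi$ are bounded and holomorphic on
$|\Im z|<1$. Choose $H\asymp\log n$ with $bt^{d/2}e^{-t/2}\le\epsilon/4$ for all
$t\ge H$. Let $\tau=1/(4H+2d)$ and $|v|\le\tau$.

If $e^u\le H$, then $k(u+iv)/k(u)=\exp\{ivd/2-e^u(e^{iv}-1)\}$, and the exponent
has modulus at most $1/4$. If $e^u>H$, then $k(u)$ and $|k(u+iv)|$ are at most
$\epsilon/4$, because $\cos v\ge1/2$. In both cases
$|k(u+iv)-k(u)|\le\{k(u)+\epsilon\}/2$. Averaging over $S_c$ gives
\[
|\psi(u+iv)-\psi(u)|\le\{\psi(u)+\epsilon\}/2 .
\]
Thus $\Re(\psi+\epsilon)\ge\epsilon/2$ on $|\Im z|\le\tau$. On this strip
$\log(\psi+\epsilon)$ is holomorphic, of modulus $O(\log n)$, with imaginary part
bounded by $\pi/2$. The gradient estimate for bounded harmonic functions makes its
derivative $O(1/\tau)$ on $\reals$. This proves the first two claims.

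The window $\chi(z)=\sigma(2U+z)\sigma(2U-z)$ satisfies
$|\chi(z)|\le\min\{1,e^{2U-|\Re z|}\}$ on the strip, and $|1-\chi|\le2n^{-2}$ on
$[-U,U]$. Shifting the contour to $\Im z=\pm\tau$ bounds the Fourier transform of
$\phi_c\chi$ by $Ce^{-\tau|\omega|}\log^2n$. Discarding the frequencies above
$\Omega=2\tau^{-1}\log n\asymp\log^2n$ costs $O(n^{-2}\log^3n)$ uniformly. The
remaining spectral measure has total variation $O(\log^3n)$. Since
$U(\Omega+\bar\alpha)\asymp\log^3n$, Lemma~\ref{lem:interp} completes the proof.
\end{proof}

\begin{theorem}[Posterior rate]
\label{thm:rate}
Under Assumption~\ref{ass:mix} there is $C_0$ such that, if
$C_0\log^3n\le m\le n$, then w.h.p.
\[
\Err(\LLRhat)\lesssim\frac{m\log n}{n}.
\]
In particular $m=\lceil C_0\log^3n\rceil$ gives $\Err(\LLRhat)=O_p(\log^4n/n)$ and
$R(\LLRhat)-\Rstar=O_p(\log^2n/\sqrt n)$. The model-free choice
$m=\lceil\log^4n\rceil$ gives $\Err(\LLRhat)=O_p(\log^5n/n)$.
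\end{theorem}
\begin{proof}
Put $B_1=2/a$ and
\[
\mathcal X_n=\{\bx:\ n^{-B_1}\le\rho(\bx)\le n^{B_1},\ p(\bx)\ge n^{-dB_1-2}\}.
\]
Then $\Prob(\bx\notin\mathcal X_n)\lesssim n^{-2}$, so w.h.p.\ the whole sample
lies in $\mathcal X_n$. Apply Lemma~\ref{lem:links} with $A=2dB_1+5$, and with
$B\ge2B_1+1$ large enough for Lemma~\ref{lem:decouple}(b). Define $F_\gamma$ by
\eqref{eq:F}. There is $f^\circ\in\Sv_m(\gh)$ with $|f^\circ-F_{\gh}|\le2/n$
wherever both $|\log T_c^{\gh}|\le U$.

For large $n$, on $\mathcal X_n$,
\begin{equation}
\label{eq:floor}
0\le e^{\phi_c(u_c)}-\pi_cp_c=n^{-A}T_c^{-d/2}\le n^{-2}p .
\end{equation}
Consequently $\ell(y,F_{\gs})\le\ell(y,\LLR)+2n^{-2}$ and
$|\sigma(F_{\gs})-\eta|\le2n^{-2}$ there.

Let $\delta=\|\gh-\gs\|$ and $\Delta=F_{\gh}-F_{\gs}$. At any point where the two
true and the two estimated logarithmic radii lie in $[-U,U]$,
\begin{equation}
\label{eq:Delta}
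|\Delta|\lesssim\delta(1+1/\rho)\log n .
\end{equation}
If $\delta(1+1/\rho)$ is below a small constant, this follows from
$T_c^{\gh}/T_c=1+O(\delta(1+1/\rho))$ and the bound on $\phi_c'$. Otherwise it
follows from the bound on $\phi_c$. Since $p$ is bounded and $d\ge2$, we have
$\E[\rho^{-2};\mathcal X_n]\lesssim\log n$. With $\Delta_i=\Delta(\bx_i)$, this
gives $\sum_i\Delta_i^2=O_p(\log^3n)$.

The second derivative of $\ell$ is at most $1/4$, so
\[
n\{L_n(F_{\gh})-L_n(F_{\gs})\}\le\sum_i\{\sigma(F_{\gs}(\bx_i))-y_i\}\Delta_i
+\tfrac18\sum_i\Delta_i^2 .
\]
Fix $\varepsilon$ and take $j$ from Lemma~\ref{lem:decouple}. With a fixed
$\gamma$ in place of $\gh$, Hoeffding's lemma, applied given the $\bx_i$, shows
that
\[
\sum_{i>j}\{\eta(\bx_i)-y_i\}\Delta_i\le\tfrac18\sum_{i>j}\Delta_i^2+(\kappa+1)\log n
\]
fails with probability at most $n^{-\kappa-1}$. By Lemma~\ref{lem:decouple}(a) it
holds at $\gh$ with probability at least $1-\varepsilon-1/n$. The first $j$ terms
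and the replacement of $\sigma(F_{\gs})$ by $\eta$ cost
$O(1+j+\sum_i\Delta_i^2)$, because $|\Delta_i|\le1+\Delta_i^2$. Using $f^\circ$ in
the definition of $\mathcal A_n$, we obtain
$n\mathcal A_n=O_p(\log^3n)=o_p(m\log n)$. Now apply Theorem~\ref{thm:oracle}.
\end{proof}

\subsection{Excess risk of nearly order $1/n$}
To avoid the square root in \eqref{eq:excess} we need pointwise control of
$\LLRhat$. The next lemma shows that a sieve score has no narrow spikes, however
large its coefficients are.

\begin{lemma}[Remez inequality for the sieve]
\label{lem:remez}
There are $\varepsilon_0>0$ and $C_1\ge1$ with the following property. Let
$\gamma$ be close to $\gs$, let $m\ge2$, and let $f\in\Sv_m(\gamma)$ have powers
in $(0,\bar\alpha]$. Let $\bx$ be at distance $\rho_\gamma$ from the nearer centre
of $\gamma$, let $\|\bv\|=1$, and let $0<r\le\varepsilon_0\rho_\gamma/m^3$. If
$|f(\bx+s\bv)|\le1$ for all $s\in[0,r]$ outside a set of measure at most $r/m^6$,
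then $|f(\bx)|\le C_1$.
\end{lemma}
\begin{proof}
The quadratic $Q_c(s)=T_c^\gamma(\bx+s\bv)$ is nonnegative on $\reals$. Its roots
are conjugate or equal, and their product is $Q_c(0)$ divided by its leading
coefficient. They therefore have modulus at least $4\varepsilon_0\rho_\gamma$, for
a suitable $\varepsilon_0$. So $F_0(s)=f(\bx+s\bv)$ extends holomorphically to
$|z|<4\varepsilon_0\rho_\gamma$. We may assume $F_0\not\equiv0$.

Choose $r_0\in(2\varepsilon_0\rho_\gamma,3\varepsilon_0\rho_\gamma)$ so that the
circle $|z|=r_0$ avoids the zeros of the finitely many nonzero functions below.
Let $\ind F$ be the total variation of $\arg F$ along this circle, divided by
$2\pi$. Then $\ind(FG^{\pm1})\le\ind F+\ind G$, a polynomial has index at most its
degree, and $\ind Q_c^\alpha\le2\alpha$. Voorhoeve's inequality states that
\begin{equation}
\label{eq:rolle}
\ind F\le\ind F'+1
\end{equation}
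if $F$ is holomorphic near the circle and $FF'$ has no zero on it
\citep{voorhoeve1976,khovanskii1996}.

Select a basis $b_1,\dots,b_k$ of the span of $1$ and the $Q_c^{\alpha_j}$ from
among these functions, so $k\le2m+1$. Form the Wronskians
$W_l=W(b_1,\dots,b_l)\not\equiv0$ and $F_l=W(b_1,\dots,b_l,F_0)$, with $W_0=1$.
Put $Q=Q_0Q_1$. By induction on $i$, $Q^ib_l^{(i)}/b_l$ is a polynomial of degree
at most $3i$. Hence $W_l$ equals $b_1\cdots b_l\,Q^{-l(l-1)/2}$ times a polynomial
of degree at most $3l(l-1)/2$, and $\ind W_l\lesssim m^2$. Jacobi's identity reads
\[
(F_{l-1}/W_l)'=W_{l-1}F_l/W_l^2 .
\]
Together with \eqref{eq:rolle}, it gives
$\ind F_{l-1}\le\ind F_l+3\ind W_l+\ind W_{l-1}+1$ as long as $F_l\not\equiv0$. At
the first $l\le k$ with $F_l\equiv0$, it shows that $F_{l-1}$ is a constant
multiple of $W_l$. Summing, $\ind F_0\le N$ with $N\lesssim m^3$.

By the argument principle, $F_0=Pe^G$ on $|z|\le r_0$, where $P$ is a polynomial of
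degree at most $N$ and $G$ is holomorphic with $G(0)=0$. As $\ind e^G\le2N$, the
harmonic function $\Im G$ oscillates by at most $4\pi N$ on the disc. Thus
$|G'|\lesssim N/r_0$ on $|z|\le r_0/2$, and $|G|\lesssim1$ on $[0,r]$. It follows
that $|P|\lesssim1$ on $[0,r]$ outside a set of relative measure $m^{-6}$.

By Remez's inequality \citep[\S5.1]{borwein1995}, a real polynomial of degree at
most $N$ that is bounded by $1$ off a fraction $\vartheta$ of an interval is
bounded by $\{(1+\sqrt\vartheta)/(1-\sqrt\vartheta)\}^N$ on all of it. Apply this
to the real and imaginary parts of $P$, with $\vartheta=m^{-6}$. It gives
$|f(\bx)|=|P(0)|\lesssim1$.
\end{proof}

\begin{theorem}[Fast excess risk]
\label{thm:fast}
Let Assumption~\ref{ass:mix} hold and let $C_0\log^3n\le m\lesssim\log^4n$. Put
$K=36d+6$ and $w=p\rho^d$.

\textup{(a)} W.h.p.,
\begin{equation}
\label{eq:fast}
R(\LLRhat)-\Rstar\lesssim\frac{m\log n}{n}
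+\E\bigl[\,|\LLR|\,;\ |\LLR|\le1,\ nw\LLR^2<\log^Kn\bigr].
\end{equation}

\textup{(b)} For every pair of class densities as in Assumption~\ref{ass:mix} and
Lebesgue-almost every $\pi_1\in(0,1)$,
\[
R(\LLRhat)-\Rstar=O_p\bigl(n^{-1}\log^{K+3}n\bigr).
\]
The same holds at any prior for which some set $\{|\LLR|\le t_0\}$, $t_0>0$, is
compact and contains neither a centre nor a critical point of $\LLR$.
\end{theorem}
\begin{proof}
(a) We keep the notation of the proof of Theorem~\ref{thm:rate}. Work on the event
that $\Err(\LLRhat)\lesssim m\log n/n$ and $\delta\le n^{-1/2}\log n$. Both $p$ and
$t^{d/2}g_c(t)$ are bounded and $d\ge2$, so $w\lesssim\min\{1,\rho^2\}$. Hence
$1+1/\rho\lesssim w^{-1/2}$.

Fix $\bx\in\mathcal X_n$ with $t:=|\LLR(\bx)|\le1$ and $nw(\bx)t^2\ge\log^Kn$. We
show that $\LLRhat(\bx)$ has the sign of $\LLR(\bx)$ for large $n$, uniformly over
such points. First, $\delta=o(\rho(\bx))$, so the estimated centres are at
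distance at least $\rho(\bx)/2$ from $\bx$. Let $\mathcal O$ be the ball about
$\bx$ of radius $r=\varepsilon_0\rho(\bx)/(2m^3)$. On $\mathcal O$ all four
logarithmic radii lie in $[-U,U]$, and $\phi_c(u_c)$ varies by
$O(m^{-3}\log n)=o(1)$. Since $t\le1$, both $\pi_cp_c(\bx)$ are at least
$p(\bx)/4$. With \eqref{eq:floor}, it follows that on $\mathcal O$
\[
p\ge p(\bx)/2,\qquad|\LLR|\le2,\qquad|F_{\gs}-\LLR|\lesssim n^{-2}.
\]
By \eqref{eq:Delta},
\begin{equation}
\label{eq:comp}
\sup_{\mathcal O}|f^\circ-\LLR|\lesssim\frac1n+\frac{\log^2n}{\sqrt{nw(\bx)}}=o(t).
\end{equation}

Put $\theta=1/(4C_1)$, and call a point of $\mathcal O$ bad if
$|\LLRhat-\LLR|>\theta t$ there. At a bad point
$|\sigma(\LLRhat)-\eta|\gtrsim t$. The bad points therefore occupy a fraction
\[
\zeta\lesssim\frac{\Err(\LLRhat)}{t^2p(\bx)r^d}
\lesssim m^{3d+1}\log^{1-K}n=o(m^{-6d})
\]
of the ball. A subset of $[0,r]$ of length $l$ has
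$\int d\,s^{d-1}\,\mathrm ds\ge l^d$. By polar coordinates, some radius of
$\mathcal O$ meets the bad set in length at most $r\zeta^{1/d}\le r/m^6$. Elsewhere
on that radius, $|\LLRhat-f^\circ|\le2\theta t$ by \eqref{eq:comp}.
Lemma~\ref{lem:remez} gives $|\LLRhat(\bx)-f^\circ(\bx)|\le t/2$. By
\eqref{eq:comp} again, $|\LLRhat(\bx)-\LLR(\bx)|<t$, so the signs agree.

Now use the identity in \eqref{eq:excess}. The complement of $\mathcal X_n$
contributes $O(n^{-2})$. Where $|\LLR|>1$, a wrong decision forces
$|\sigma(\LLRhat)-\eta|\ge\sigma(1)-\frac12$, so this region contributes
$O(\Err(\LLRhat))$. On the remaining set use $|2\eta-1|\le|\LLR|$.

(b) Write $\LLR=\LLR_0+s$, with $\LLR_0=\log(p_1/p_0)$ and $s=\log(\pi_1/\pi_0)$.
Define
\[
J_n(s)=\int_{n^{-B_1}\le\rho\le n^{B_1}}
\frac{\indic\{1/n\le|\LLR_0+s|\le1\}}{\rho^d\,|\LLR_0+s|}\,\mathrm d\bx .
\]
On the event in \eqref{eq:fast} we have $p|\LLR|\le\log^Kn/(n\rho^d|\LLR|)$. The
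expectation there is thus at most $O(1/n)+J_n(s)\log^Kn/n$. By Fubini's theorem,
$\int_{\reals}J_n(s)\,\mathrm ds\lesssim\log^2n$. With $n_k=2^{2^k}$, the series
$\sum_kJ_{n_k}(s)/\log^3n_k$ is therefore integrable in $s$, hence finite almost
everywhere. Since $J_n$ is nondecreasing in $n$ and $\log n_{k+1}=2\log n_k$, we
get $J_n(s)=O(\log^3n)$ for almost every $s$.

Under the last condition of the theorem, $\{|\LLR|\le t\}$ has volume $O(t)$ for
small $t$, by the implicit function theorem. Splitting the integral at
$|\LLR|=t_0$ gives $J_n=O(\log n)$.
\end{proof}

For comparison, $1/n$ is the order of the excess risk of logistic regression in a
correctly specified Gaussian model \citep{efron1975}.

\subsection{When a ridge destroys the rate}

\begin{theorem}[Cost of Tikhonov regularization]
\label{thm:ridge}
Let both classes be Student-$t_\nu$, $\nu>0$, with a common centre and
$\Sigma_0\ne\Sigma_1$. Let the powers lie in $(0,\bar\alpha]$, let $m\le n$, and
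let $\|\gh-\gs\|=O_p(n^{-1/2})$. If $\lambda_n\ge n^{-A}$ for some $A>0$, then
there is $C$ such that w.h.p.
\[
\Err(\LLRhat)\ge\exp\bigl(-C\sqrt{\log n}\bigr).
\]
\end{theorem}
\begin{proof}
Put the centre at $\bm0$ and work on the event $\|\gh-\gs\|\le n^{-1/3}$.
Comparison with $\bbeta=\bm0$ in \eqref{eq:est} gives
$\|\widehat{\bbeta}\|^2\le2n^A$. Let $U=\Theta\sqrt{\log n}$, and suppose that
$\Err(\LLRhat)\le e^{-(d+\nu+3)U}$. We derive a contradiction for a large constant
$\Theta$ and large $n$. The constants below do not depend on $\Theta$.

\emph{Restriction to a ray.} For a unit vector $\bv$ put
$s_c=\bv^{\T}\Sigma_c^{-1}\bv$, $G(u)=\LLRhat(e^u\bv)$ and
\[
G_\star(u)=\LLR(e^u\bv)=\text{const}+\frac{\nu+d}2\log\frac{\nu+s_0e^{2u}}{\nu+s_1e^{2u}} .
\]
On some open cap of directions, $|s_0-s_1|\gtrsim1$. In the coordinates $(u,\bv)$
the density of $\bx$ is $\gtrsim e^{-(d+\nu)|u|}$. Some $\bv$ in the cap therefore
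has $\int_{-U}^U\{\sigma(G)-\sigma(G_\star)\}^2\,\mathrm du\lesssim e^{-3U}$. Since
$G_\star$ is bounded on $\reals$, we get $|G-G_\star|\le e^{-U}$ on
$[-U,U]\setminus E$, for a set $E$ of measure $|E|\lesssim e^{-U}$.

\emph{Growth in the complex plane.} For complex $|u|\le U$, the estimated radius
$T_c^{\gh}(e^u\bv)$ equals a positive constant times $e^{2u}\{1+o(1)\}$, because
$n^{-1/3}e^U\to0$. So $G$ is holomorphic on this disc, and the coefficient bound
gives $\log|G|\le C\log n$ there. On $[-U,U]\setminus E$ we have $\log|G|\le C$.

Apply the two-constants theorem \citep[\S4.3]{ransford1995} in the upper and lower
half-discs. Seen from a point $z$ in a fixed bounded set, the arc has harmonic
measure $O(1/U)$. The harmonic measure of $E$ is at most the half-plane Poisson
integral $P_E(z)$ of $\indic_E$. Thus
$\log|G(z)|\le C+C\{U^{-1}+P_E(z)\}\log n$. The integral of $P_E$ along each
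horizontal line is $|E|\lesssim1/U$. The sub-mean-value inequality over unit discs
now gives, on any fixed disc,
\[
|G|\le H:=\exp(C+C\log n/U).
\]

\emph{Propagation to a singularity.} The function $G_\star$ is holomorphic on
$|\Im u|<\pi/2$, so $|G-G_\star|\lesssim H$ on $|u|\le3/2$. Also
$|G-G_\star|\le e^{-U}$ on a subset of $[-1,1]$ of measure at least $1$. In the
upper half of the disc $|u|<3/2$, this subset has harmonic measure at least some
$\varepsilon_1>0$ from every point of $|u-i/2|\le1/4$. The two-constants theorem
and Cauchy's estimate give $|G'-G_\star'|\lesssim He^{-\varepsilon_1U}$ on
$|u-i/2|\le1/8$. Consider
\[
V(u)=G'(u)(\nu+s_0e^{2u})(\nu+s_1e^{2u})-(\nu+d)\nu(s_0-s_1)e^{2u}.
\]
It is holomorphic and $O(H)$ on a large fixed disc. On $|u-i/2|\le1/8$ it equals
$(G'-G_\star')(\nu+s_0e^{2u})(\nu+s_1e^{2u})$, so it is $O(He^{-\varepsilon_1U})$
there. Hadamard's three-circles theorem yields
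$|V(u_\star)|\lesssim He^{-\varepsilon_2U}$ at
$u_\star=\frac12\log(\nu/s_0)+i\pi/2$, for some $\varepsilon_2>0$. But
$\nu+s_0e^{2u_\star}=0$, so
\[
|V(u_\star)|=(\nu+d)\nu^2|s_0-s_1|/s_0\gtrsim1 .
\]
Hence $\varepsilon_2U\le C+C\log n/U$, which is false for large $\Theta$ and $n$.
\end{proof}

For $d\ge2$ this model is covered by Theorem~\ref{thm:rate}. With the same powers
and first stage, the squared posterior error is $O_p(\log^4n/n)$ when
$\lambda_n=0$. When $\lambda_n=n^{-100}$, it exceeds $n^{-\varepsilon}$ w.h.p.\ for
every $\varepsilon>0$.

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{Status of the conjecture.} Read as a claim of consistency, the
conjecture of \citet{zab2026} is true. It holds in the larger range $m_n=o(n)$,
and regularization is unnecessary. Read as a claim of a polynomial rate for the
posterior, it fails for bounded powers and a ridge of polynomial size, whereas the
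unpenalized fit is near-parametric under Assumption~\ref{ass:mix}.

\paragraph{Scope and caveats.}
\emph{(i) Sharpness.} Proposition~\ref{prop:sharp}(i) concerns the unpenalized
problem. It does not exclude consistency at larger $m_n$ with a suitable penalty
or a particular choice among near-minimizers.
\emph{(ii) Rates.} The logarithmic exponents are not optimized, and the bounds are
asymptotic for a fixed model. The exceptional set in Theorem~\ref{thm:fast}(b) may
contain $\pi_1=1/2$. Theorems~\ref{thm:rate} and~\ref{thm:fast}(a) hold at every
prior.
\emph{(iii) Computation.} The proof of Theorem~\ref{thm:ridge} uses the penalty
only through the size of the coefficients. In that model accurate fits therefore
have superpolynomial coefficients, and computing them calls for a better basis of
the same span or for extended precision. That lower bound concerns the posterior,
not the misclassification risk. We report no numerical experiments.
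\emph{(iv) Inference.} We do not prove a limit law for the coefficients when $m$
grows.

\section{Conclusion}
\label{sec:conclusion}
Logistic regression on fractional powers of the estimated Mahalanobis radii
reaches the Bayes risk along every diverging sublinear sieve size, for all
elliptical classes satisfying a weak integrability condition. For Gaussian scale
mixtures with bounded densities in two or more dimensions, a polylogarithmic
number of powers gives near-parametric accuracy. The exact logarithmic factors,
and the dependence on a growing dimension, remain to be determined.

\begin{thebibliography}{99}
\small

\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
Audibert, J.-Y., Tsybakov, A.B., 2007. Fast learning rates for plug-in
classifiers. Ann. Statist. 35, 608--633.

\bibitem[Battey and Linton(2014)]{battey2014}
Battey, H., Linton, O., 2014. Nonparametric estimation of multivariate elliptic
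densities via finite mixture sieves. J. Multivariate Anal. 123, 43--67.

\bibitem[Borwein and Erd\'elyi(1995)]{borwein1995}
Borwein, P., Erd\'elyi, T., 1995. Polynomials and Polynomial Inequalities.
Springer.

\bibitem[Chardon et~al.(2026)]{chardon2026}
Chardon, H., Pathak, R., Zhivotovskiy, N., 2026. Beyond modern asymptotics for
log-likelihood ratios in logistic regression. arXiv:2608.02507.

\bibitem[Devroye et~al.(1996)]{devroye1996}
Devroye, L., Gy\"orfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern
Recognition. Springer.

\bibitem[Dutta and Ghosh(2012)]{dutta2012}
Dutta, S., Ghosh, A.K., 2012. On robust classification using projection depth.
Ann. Inst. Statist. Math. 64, 657--676.

\bibitem[Efron(1975)]{efron1975}
Efron, B., 1975. The efficiency of logistic regression compared to normal
discriminant analysis. J. Amer. Statist. Assoc. 70, 892--898.

\bibitem[Feng and Zhuang(2026)]{feng2026}
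Feng, L., Zhuang, D., 2026. Semiparametric elliptical mixture clustering for
high-dimensional data. arXiv:2605.08995.

\bibitem[Ghosal and van~der Vaart(2001)]{ghosal2001}
Ghosal, S., van der Vaart, A.W., 2001. Entropies and rates of convergence for
maximum likelihood and Bayes estimation for mixtures of normal densities. Ann.
Statist. 29, 1233--1263.

\bibitem[Ghosh et~al.(2025)]{ghosh2025}
Ghosh, A., Ghosh, A.K., SahaRay, R., Sarkar, S., 2025. Classification using global
and local Mahalanobis distances. J. Multivariate Anal. 207, 105417.

\bibitem[Gnanadesikan and Kettenring(1972)]{gk1972}
Gnanadesikan, R., Kettenring, J.R., 1972. Robust estimates, residuals, and outlier
detection with multiresponse data. Biometrics 28, 81--124.

\bibitem[Khovanskii and Yakovenko(1996)]{khovanskii1996}
Khovanskii, A., Yakovenko, S., 1996. Generalized Rolle theorem in $\mathbb R^n$
and $\mathbb C$. J. Dynam. Control Systems 2, 103--123.

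\bibitem[Koiran et~al.(2015)]{koiran2015}
Koiran, P., Portier, N., Tavenas, S., 2015. A Wronskian approach to the real
$\tau$-conjecture. J. Symbolic Comput. 68, 195--214.

\bibitem[Liebscher(2005)]{liebscher2005}
Liebscher, E., 2005. A semiparametric density estimator based on elliptical
distributions. J. Multivariate Anal. 92, 205--225.

\bibitem[Ransford(1995)]{ransford1995}
Ransford, T., 1995. Potential Theory in the Complex Plane. Cambridge University
Press.

\bibitem[Telgarsky(2012)]{telgarsky2012}
Telgarsky, M., 2012. Statistical consistency of finite-dimensional unregularized
linear classification. arXiv:1206.3072.

\bibitem[Trefethen(2022)]{trefethen2022}
Trefethen, L.N., 2022. Spectacularly large expansion coefficients in M\"untz's
theorem. arXiv:2208.04176.

\bibitem[van~der Vaart(1998)]{vdv1998}
van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

\bibitem[Voorhoeve(1976)]{voorhoeve1976}
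Voorhoeve, M., 1976. On the oscillation of exponential polynomials. Math. Z. 151,
277--294.

\bibitem[Voorhoeve and van~der Poorten(1975)]{vp1975}
Voorhoeve, M., van der Poorten, A.J., 1975. Wronskian determinants and the zeros
of certain functions. Indag. Math. 37, 417--424.

\bibitem[Zabolotnii(2026)]{zab2026}
Zabolotnii, S., 2026. Closed-form fractional radial links for elliptical
Mahalanobis discriminant analysis. arXiv:2607.06089.

\bibitem[Zhang(2006)]{zhang2006}
Zhang, T., 2006. From $\varepsilon$-entropy to KL-entropy: analysis of minimum
information complexity density estimation. Ann. Statist. 34, 2180--2210.

\end{thebibliography}

\end{document}
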